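# Exact UMA Representations of Mixing Subshifts: Logic as Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal memory architecture (UMA) of Guralnik and Koditschek describes a system by implications between pairs of Boolean queries, and accounts for time by delaying the queries. We ask which systems admit such a description with no error at all, when the observer may choose any finite set of queries, each reading a finite window of the trajectory.

We answer this for topologically mixing subshifts. Apart from the full 2-shift, a nontrivial mixing subshift has an exact description if and only if it is of finite type, has either a single fixed point or entropy above $\log 2$, and satisfies a finite counting condition on its periodic points. Among mixing shifts of finite type, exactness is therefore a decidable property of the zeta function, provided that function is not $1/(1-2t)$. We also show that the logarithm of every Perron number is the entropy of an exact system, and we compute the infimum of the entropies of the faithful UMA models of any mixing subshift.

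## 1. Introduction

### 1.1. Motivation.

An UMA [5] stores a *pointed complemented relation* (PCR): a record of implications $a\to b$ among queries and their negations. Its model space consists of all truth assignments respecting the record. When the record is correct, this space contains every possible world, and usually some impossible ones.

For a static system with finitely many states, suitable queries remove the surplus. Fix one state and ask, for each of the others, whether the system is in it. These queries exclude each other in pairs, and every assignment respecting the exclusions is a state.

Time changes the problem. In [5], temporal information enters through delayed queries, and the closing discussion proposes enriching the sensorium with conjunctions and delays. The same finitely many queries must then serve at every instant. How far can enrichment go? *Which dynamical systems have a sensorium whose model space is exactly the space of trajectories?*

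### 1.2. Contributions: Exactness and its Cost.

Our results concern topologically mixing subshifts, queries of finite window, and the PCR of all true implications.

**Characterization.** Theorem 3.2 identifies the systems with an exact sensorium. Its main condition is that, for each $n$, the points of period $n$ correspond equivariantly to the independent sets of a finite graph with a free action of $\mathbb Z/n$. No compatibility between different $n$ is required, and one computable $n$ suffices.

**Dependence on counts alone.** Exactness asks for a conjugacy, and periodic point counts are far from determining a system up to conjugacy. Nevertheless, they determine whether a mixing shift of finite type is exact, unless they are the counts of the full 2-shift (Corollary 3.6). For example, the lazy walk on the discretized circle of [5, §5] has an exact sensorium, although no sensorium reading only the current position is exact (Example 3.9).

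**Entropy.** The entropies of nontrivial exact mixing systems are the logarithms of the Perron numbers greater than $1$ (Theorem 4.1). For any mixing subshift $X$, the entropies of models that distinguish all trajectories have infimum $\max\{h(X),(\log 2)/p\}$, where $p$ is the least positive integer such that $\sigma^p$ fixes two points (Theorem 4.2).

### 1.3. Related Work.

Exact systems are the subshifts that can be recoded to be closed under coordinatewise majority. Our question thus belongs to the study of subshifts with algebraic structure, which goes back to Kitchens' classification of group shifts [7]. The closest work we know is that of Salo and Törmä [13]. They describe lattice subshifts by their defining rules, classify the binary ones, and show that a Boolean algebra subshift is conjugate to the product of a full shift and a finite one. The lower bound in Theorem 4.2 uses the idea of their binary classification. We have not found the median case treated in the literature.

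Poirier and Salo [12] show that the retracts of one-dimensional full shifts are the mixing shifts of finite type with a fixed point. Exact mixing systems form a proper subclass of these. A recent preprint [4] shows that conjugacy of two given mixing shifts of finite type is decidable. Our problem concerns conjugacy to an unspecified member of an infinite family, and our proofs do not use [4].

We rely on theorems of Krieger [8], Nasu [11], Lind [9], and Kim, Ormes and Roush [6]. Our graph moves come from the positive equivalence calculus of polynomial matrices [3], and one of them is a form of Lazard elimination. Proposition 2.3 adapts a standard encoding of pointed median graphs [1, 2]. The mutually repelling colours of Section 2.2 recall the Widom–Rowlinson model [14].

### 1.4. Structure of this Paper.

Section 2 constructs the model spaces. Section 3 characterizes exactness, Section 4 treats entropy, and Section 5 discusses limitations. The longer proofs are in the appendices.

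## 2. Model Spaces for Delayed Queries.

### 2.1. Systems and Sensoria.

A *system* is a two-sided subshift $X$ over a finite alphabet, with shift $\sigma$ and entropy $h(X)$. It is *mixing* if any nonempty open sets $U,V$ satisfy $U\cap\sigma^{-n}V\ne\varnothing$ for all large $n$. Mixing systems are henceforth assumed to have more than one point. We abbreviate "shift of finite type" to SFT, and write $X_K$ for the edge shift of a finite directed graph $K$.

Let $P_n(X)$ count the points fixed by $\sigma^n$, and let $O_n(X)$ count the orbits of length exactly $n$. Either sequence is equivalent to the zeta function
$$\zeta_X(t)=\prod_{n\ge1}(1-t^n)^{-O_n(X)}.$$

We use the following known results.

- **(T1)** A proper subshift of a mixing SFT has smaller entropy. The entropy of a decreasing intersection of subshifts is the limit of their entropies [10, §4.4].
- **(T2)** If $Y$ is a mixing SFT, $h(X)<h(Y)$, and $O_n(X)\le O_n(Y)$ for all $n$, then $X$ embeds in $Y$ [8; 10, §10.1].
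- **(T3)** If $X_W$ embeds in an SFT $X$, then $X$ is conjugate to $X_K$ for a graph $K$ containing $W$ as a subgraph [11; 10, §10.2].
- **(T4)** The entropies of mixing SFTs are the logarithms of Perron numbers [9]. Moreover, suppose $f=\prod_i(1-\lambda_it)\in\mathbb Z[t]$, with $\lambda_1>|\lambda_i|$ for $i>1$, and $f=\prod_n(1-t^n)^{O_n}$ with all $O_n\ge0$. Then $1/f$ is the zeta function of a mixing SFT [6].

A *query* is a clopen subset of $X$. After a suitable delay it depends only on the past, as required in [5]. A *sensorium* $\mathbb A$ is a finite set of queries. The variable $(a,i)\in\mathbb A\times\mathbb Z$ is true on $x$ when $\sigma^ix\in a$. Recording all these values gives a sliding block code
$$\rho^*:X\to(\{0,1\}^{\mathbb A})^{\mathbb Z}.$$

Let $G$ be the PCR of all implications between literals that hold throughout $X$. Its dual $\mathbf M(\mathbb A)=G^\circ$ is the subshift of assignments satisfying these implications. It contains $\rho^*(X)$. By [5, §2.2], a set of literals extends to a point of $\mathbf M(\mathbb A)$ whenever any two of them, distinct or not, hold together somewhere on $X$.

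**Definition 2.1** (faithful, exact). A sensorium is *faithful* if $\rho^*$ is injective, and *exact* if $\rho^*$ is a bijection onto $\mathbf M(\mathbb A)$. A system is *exact* if it has an exact sensorium.

Equivalently, $X$ is exact if it is conjugate to a subshift of some $(\{0,1\}^k)^{\mathbb Z}$ defined by clauses with at most two literals.

### 2.2. Hard-Core Shifts.

**Definition 2.2** (periodic graph). A *periodic graph* is a simple graph $\Gamma$ on $\mathcal C\times\mathbb Z$ that is invariant under translation, where $\mathcal C$ is a finite set of *colours*. Its independent sets form the *hard-core shift* $I(\Gamma)$. Let $\Gamma^{(L)}$ retain only the edges between times at most $L$ apart. We say $\Gamma$ has *finite range* if $\Gamma=\Gamma^{(L)}$ for some $L$.

Every $I(\Gamma)$ is exact, and those of finite range are mixing SFTs. Conversely:

**Proposition 2.3.** *Every exact mixing system is conjugate to $I(\Gamma)$ for a periodic graph $\Gamma$ of finite range.*

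*Proof.* See Appendix A. ∎

The non-sofic lattice subshift in [13, Example 1] is called mixing there. It omits a fixed pair of symbols at every distance $2^j$, so it is not mixing in our sense.

Two constructions will recur.

**Quotients.** Form $\Gamma_n$ by reducing time modulo $n$ and deleting the vertices that acquire loops. The group $\mathbb Z/n$ acts freely on the vertices of $\Gamma_n$. The independent sets of $\Gamma_n$ are the points of $I(\Gamma)$ fixed by $\sigma^n$.

**Adjoining a colour of period $q$.** Add vertices $(c,i)$, $i\in\mathbb Z$, joining each to all old vertices and to all $(c,j)$ with $j\not\equiv i\pmod q$. The new points are the nonempty subsets of the sets $\{c\}\times(i+q\mathbb Z)$. With the empty set, they form a subshift of entropy $(\log2)/q$. The operation increases $P_n$ by $q(2^{n/q}-1)$ if $q\mid n$, and leaves it unchanged otherwise. In particular, it adds exactly one orbit of length $q$ and no shorter orbit.

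## 3. Exact Representations.

### 3.1. The Characterization.

**Definition 3.1** (realizability). A system $X$ is *$n$-realizable* if there is a finite simple graph with an action of $\mathbb Z/n$, free on vertices, whose independent sets are in equivariant bijection with the points of $X$ fixed by $\sigma^n$.

This depends only on the numbers $P_d(X)$ with $d\mid n$. The graph has fewer than $P_n(X)$ vertices, so a finite search decides the condition.

**Theorem 3.2** (characterization of exactness). *A mixing system $X$ is exact if and only if it is conjugate to the full 2-shift or satisfies all of the following:*

1. *$X$ is an SFT;*
2. *$P_1(X)=1$ or $h(X)>\log2$;*
3. *$X$ is $n$-realizable for every $n$.*

*Given (1) and (2), it suffices to check (3) for one value of $n$, computable from $\zeta_X$.*

Sufficiency has two stages. We first build an exact subsystem containing all short orbits, together with a supply of spare cycles. We then use the spare cycles to absorb the rest of $X$.

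**Definition 3.3** (seed). Let $W$ be a strongly connected directed graph with more than one edge and a loop at a vertex $v$, such that $X_W$ is exact. Form $W^+$ by attaching at $v$ finitely many cycles of length at least $2$, otherwise disjoint from $W$ and from each other. Let $r_n$ count the concatenations of these *spare cycles* of total length $n$. For $N\geq1$, the triple $(W,W^+,N)$ is a *seed* for $X$ if:

- (a) $X_{W^+}$ embeds in $X$;
- (b) $O_n(X_W)=O_n(X)$ for $n\le N$;
- (c) $r_n\ge2\sum_{d\le n/2+1}O_d(X)$ for $n\ge2N$.

**Proposition 3.4.** *Let $X$ be a mixing SFT satisfying (2). There is an integer $Q$, computable from $\zeta_X$, such that $X$ has a seed if it is $Q$-realizable.*

*Proof.* See Appendix B. ∎

**Proposition 3.5.** *A mixing SFT with a seed is exact.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.2.* The full 2-shift is exact, and the two propositions give the rest of sufficiency. Conversely, let $X$ be exact. Proposition 2.3 and the quotients $\Gamma_n$ give (1) and (3). If (2) fails, then $h(X)\le\log2$ and $I(\Gamma)$ has a nonempty fixed point. Some $\{c\}\times\mathbb Z$ is then independent. Its subsets form a full 2-shift, which is all of $I(\Gamma)$ by (T1). ∎

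**Corollary 3.6.** *For mixing SFTs with $\zeta_X\ne1/(1-2t)$, exactness depends only on $\zeta_X$ and is decidable from it. A mixing SFT with $\zeta_X=1/(1-2t)$ is exact if and only if it is conjugate to the full 2-shift.* ∎

### 3.2. Explicit Tests.

**Corollary 3.7.** *Let $X$ be a mixing SFT, and define $a_1,a_2,\dots$ by*
$$P_n(X)-1=\sum_{d\mid n}d\,a_d\,(2^{n/d}-1).\tag{3.1}$$

- *(i) If $X$ satisfies (2) and all $a_n\ge0$, then $X$ is exact.*
- *(ii) If $X$ is exact, then $P_{kn}(X)-1\ge(2^k-1)(P_n(X)-1)$ for all $k,n$.*

*Proof.* (i) Start from the graph with no colours, and adjoin $a_n$ colours of period $n$ for $n=1,2,\dots$ in turn. Inductively, $a_n$ is $O_n(X)$ minus the number of orbits of length $n$ already present, so it is an integer. The quotient $\Gamma_n$ at stage $n$ witnesses $n$-realizability.

(ii) Write $X=I(\Gamma)$. Given a nonempty point of period $n$, delete some but not all of the $k$ classes modulo $kn$ lying over one of its vertex classes modulo $n$. Allowing the empty deletion, this gives $2^k-1$ nonempty points of period $kn$. Each determines the original point by reduction modulo $n$. ∎

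The counting obstructions disappear when the observer's clock is slow enough.

**Proposition 3.8.** *If $A$ is a nonnegative integer matrix and $A^n$ is positive, then $(X_A,\sigma^n)$ is exact. Hence a mixing system is an SFT if and only if some power of it is exact.*

*Proof.* The graph of $A^n$ is obtained by adding parallel edges to a complete directed graph with loops. The latter presents a full shift, which is exact, so Lemma C.1 applies. Conversely, an exact power is an SFT by Proposition 2.3, and a subshift with a power of finite type is of finite type. ∎

### 3.3. Walking on a Circle.

**Example 3.9** (the lazy walk). Let $N\ge4$, and let $X$ consist of the trajectories in $\mathbb Z/N$ with steps in $\{-1,0,1\}$. This is a mixing SFT of entropy $\log3$.

*No sensorium reading only the current position is exact.* Otherwise, majority would define a median $\operatorname{med}$ on the positions, and the pointwise median of three trajectories would be a trajectory. If $y,y'$ are within distance $r$ of $c$, then $\operatorname{med}(x,y,y')$ is within distance $r$ of $\operatorname{med}(x,c,c)=c$. So balls are convex. The balls of radius $\lfloor N/2\rfloor-1$ meet in pairs and have no common point, contradicting the Helly property [5, §2.4].

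*Nevertheless, $X$ is exact.* Let $T_n=1,3,7,19,51,141,393,\dots$, for $n\geq1$, be the central trinomial coefficients. Then $NT_n\le P_n\le N3^{n-1}$, with equality on the left for $n\le3$. Equation (3.1) gives
$$a_1=N-1,\quad a_2=1,\quad a_3=2,\quad 4a_4\ge4N+8,\quad5a_5\ge20N+30,\quad6a_6\ge78N+30.$$
For $n\ge7$, assume the earlier $a_d$ are nonnegative, so that $da_d\le P_d$. By log-convexity, $3^{d-1}2^{n/d}\le\frac43 3^{n/2}$ for $2\le d\le n/2$. Hence
$$na_n\ge N\left(T_n-2^n-\tfrac{2n}{3}3^{n/2}\right).$$
This is positive at $n=7$, and thereafter each subtracted term at most doubles at each step. Meanwhile $T_{n+1}\ge2T_n$, by the recurrence $(n+1)T_{n+1}=(2n+1)T_n+3nT_{n-1}$ and the bound $T_n\le3T_{n-1}$. Corollary 3.7(i) applies.

**Example 3.10** (the one-way walk). Let the agent either rest or advance one step on $\mathbb Z/N$, $N\ge3$, with $k\geq1$ distinguishable ways of advancing. Then $P_1=P_2=N$. By Corollary 3.7(ii) this mixing SFT is never exact, although its entropy $\log(k+1)$ can be arbitrarily large.

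## 4. The Entropy of Model Spaces.

**Theorem 4.1.** *The entropies of exact mixing systems, equivalently of hard-core shifts of nonempty periodic graphs of finite range, are precisely the numbers $\log\lambda$ with $\lambda>1$ a Perron number.*

*Proof.* Necessity follows from Proposition 2.3 and (T4). Given $\lambda$, take a mixing SFT $X_0$ of entropy $\log\lambda$ and a large integer $M$. Assign to each orbit of length $d\le M$ a multiple $d'>M$ of $d$, using distinct numbers for distinct orbits. Multiply the polynomial $1/\zeta_{X_0}$ by $1-t$ and by all the polynomials $(1-t^{d'})/(1-t^d)$.

The new roots lie on the unit circle. By (T4), there is a mixing SFT $X$ of entropy $\log\lambda$ with $O_1(X)=1$, with $O_n(X)=0$ for $1<n\le M$, and with $O_n(X)-O_n(X_0)\in\{0,1\}$ for $n>M$. For large $M$ we therefore have $\lambda^n/2\le nO_n(X)\le2\lambda^n$ whenever $n>M$.

In (3.1), $a_n=0$ for $n\le M$. For $n>M$, induction and the description of $a_n$ in the proof of Corollary 3.7 give $a_n\le O_n(X)$ and
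$$na_n\ge\lambda^n/2-n\lambda^{n/2}2^{n/M}>0,$$
provided $M$ is large. Thus $X$ is exact. ∎

**Theorem 4.2** (cost of a faithful model). *Let $X$ be a mixing system, not necessarily of finite type. Let $p$ be least with $P_p(X)\ge2$, and put $p=\infty$ if there is no such integer. Then*
$$\inf_{\mathbb A\text{ faithful}}h(\mathbf M(\mathbb A))=\max\left\{h(X),\frac{\log2}{p}\right\}.$$

*Proof.* A faithful model contains a copy of $X$, so its entropy is at least $h(X)$. Suppose $p<\infty$. Some variable $(a,i)$ distinguishes two points fixed by $\sigma^p$. Any two of the variables $u_j=(a,i+jp)$ are both true on one of these points and both false on the other. No implication $u_j\to u_{j+k}$ with $k\ne0$ is valid, since iterating it would contradict mixing. Every assignment to the $u_j$ therefore extends to $\mathbf M(\mathbb A)$, whose entropy is at least $(\log2)/p$.

Now let $\eta$ exceed the stated maximum. Perron numbers are dense in $[1,\infty)$, so Theorem 4.1 gives a hard-core shift of finite range with entropy strictly between the maximum and $\eta$. It has at least $O_n(X)$ orbits of each length $n$ beyond some $N$. Adjoin $O_q(X)$ colours of period $q$ for each $p\le q\le N$, obtaining $\Gamma$. This does not change the entropy.

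Below period $p$, the only orbit $X$ can have is a single fixed point. Hence $O_n(I(\Gamma))\ge O_n(X)$ for all $n$. By (T1), $I(\Gamma^{(L)})$ has entropy below $\eta$ for large $L$, and by (T2), $X$ embeds in it. Pulling back its coordinates gives a faithful sensorium whose model lies in $I(\Gamma^{(L)})$. ∎

In particular, a mixing system with two fixed points has no faithful model below one bit per time step, however slowly it moves between them.

## 5. Discussion.

For mixing SFTs outside one zeta function, the obstruction to describing trajectories by pairwise implications is entirely a matter of counting periodic points. Example 3.9 shows that a hole in the environment need not obstruct exactness once queries may read several time steps.

**Finding the queries.** We give no useful bound on the number or the windows of the queries in an exact sensorium. We also assume the true PCR, and do not address learning the queries from observations or using them for navigation.

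**The counting condition.** Realizability is decided here by exhaustive search. Corollary 3.7 supplies explicit necessary and explicit sufficient inequalities, but we have no closed form for the full condition. Systems that are not mixing remain to be classified.

## Appendix A. Reduction to Hard-Core Shifts (proof).

We prove Proposition 2.3. Let $Y\subseteq(\{0,1\}^{\mathbb A})^{\mathbb Z}$ be mixing and defined by all the clauses of at most two literals valid on it. Delete the constant tracks. By mixing, two variables sufficiently far apart in time take all four pairs of values. The valid clauses therefore have bounded span, and $Y$ is an SFT.

A mixing SFT has an orbit of odd length. The majority vote of its points satisfies every valid clause, because two majorities intersect. This vote is a fixed point. Negating tracks, we may assume it is identically $0$. Every valid clause is then an implication $u\to v$ or an exclusion $\neg(u\wedge v)$.

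Successively delete any track that is a shift of another. Distinct variables on one track cannot be identical, since shifting would give valid clauses of unbounded span. Thus writing $v\le u$ for $u\to v$ defines a partial order, in which each element is comparable to finitely many others. The points of $Y$ are the downward closed sets containing no excluded pair.

Join two distinct variables in $\Gamma$ if they are comparable or exclude each other. This graph has finite range. Taking maximal elements maps $Y$ into $I(\Gamma)$, and each point of $Y$ is the downward closure of its maximal elements.

Conversely, let $S$ be independent. If $v\le u\in S$ and $v'\le u'\in S$ exclude each other, then $\neg(u\wedge u')$ is valid. This contradicts independence when $u\ne u'$, and the absence of constant tracks when $u=u'$. So the downward closure of $S$ lies in $Y$, and its maximal elements are $S$. Both maps are sliding block codes. ∎

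## Appendix B. Constructing a Seed (proofs).

Write $h(X)=\log\lambda$, $P_n=P_n(X)$ and $O_n=O_n(X)$. Put $b=1$ if $P_1=1$, and $b=2$ otherwise. Condition (2) gives $b<\lambda$.

Choose $g_0\geq1$ so that $10b^g\le P_g\le1.01\lambda^g$ for $g>g_0$. Let $\mu_0<\lambda$ be the largest number $2^{j/g}$ below $\lambda$ with integers $j\ge0$ and $1\le g\le g_0$. Choose $M\ge g_0$ so that, for all $n\ge M$,
$$0.9\lambda^n\le nO_n\le P_n\le1.01\lambda^n,\qquad\mu_0^n\max_{g\le g_0}P_g\le0.75\lambda^n,$$
$$2^{1/n}\le\lambda^{1/4},\qquad n\lambda^{3n/4}\le0.05\lambda^n.$$
Set $Q=M!$, so that $n\nmid Q$ implies $n>M$. These choices are effective, since $P_n$ is the sum of the $n$th powers of the reciprocal roots of $1/\zeta_X$, among which $\lambda$ is simple and strictly dominant.

Suppose a graph $H$ on $\mathcal C\times\mathbb Z/Q$ witnesses $Q$-realizability. We may assume each $\mathcal C\times\{i\}$ is a clique. To arrange this, take the nonempty independent subsets of $\mathcal C\times\{i\}$ as the new vertices at time $i$. Join two of them when they have the same time or their union is not independent. This preserves the independent sets equivariantly, and the action stays free.

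Pull $H$ back to a periodic graph $\Gamma$ on $\mathcal C\times\mathbb Z$, and let $Y_0=I(\Gamma)$. Then $P_n(Y_0)=P_n$ for $n\mid Q$.

### B.1. Room at the Other Periods.

**Lemma B.1.** *For $g\mid Q$, every independent set $S$ of $\Gamma_g$ satisfies $2^{|S|}<\lambda^g$. For $n\nmid Q$, we have $P_n(Y_0)\le0.75\lambda^n$.*

*Proof.* A translation-invariant $S$ has at most $g$ elements, and is empty if $P_1=1$. Thus
$$2^{|S|}\le b^g\quad\text{for invariant }S.\tag{B.1}$$
If $S$ is not invariant, lift it and a different translate to $H$. The lifts have $|S|Q/g$ elements each and are distinct. Counting their subsets gives $1.5\cdot2^{|S|Q/g}\le P_Q\le1.01\lambda^Q$. This proves the first assertion.

Let $n\nmid Q$, $g=\gcd(n,Q)$ and $k=n/g\ge2$. An $n$-periodic set lies in $Y_0$ exactly when its reduction modulo $g$ is an independent set of $\Gamma_g$. Cutting a period into $k$ blocks, we see that $P_n(Y_0)$ counts the $k$-tuples of independent sets of $\Gamma_g$ with independent union. For $g\le g_0$, this is at most $P_g\mu_0^n\le0.75\lambda^n$.

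For $g>g_0$, choose independent sets $S,S'$ of $\Gamma_g$ uniformly and independently. Let $A$ be the set of vertices whose neighbourhood meets $S$ with probability less than $1/3$. Given that $S$ avoids the neighbourhood of $v$, it contains $v$ with probability $1/2$. So each vertex of $A$ lies in $S$ with probability greater than $1/3$, and no two vertices of $A$ are adjacent.

The set $A$ is invariant, so (B.1) gives $\Pr(S'\subseteq A)\le b^g/P_g\le0.1$. If $S'\not\subseteq A$, then $S\cup S'$ contains an edge with conditional probability at least $1/3$. Hence $S\cup S'$ is independent with probability at most $0.7$. Applying this to disjoint pairs in a $k$-tuple yields
$$P_n(Y_0)\le P_g^k\,0.7^{\lfloor k/2\rfloor}\le1.01\,(1.01^2\cdot0.7)^{\lfloor k/2\rfloor}\lambda^n<0.75\lambda^n.\qquad∎$$

### B.2. Proof of Proposition 3.4.

By Lemma B.1, we can fix $\mu<\mu_1<\theta<\lambda$ with $\mu\ge\lambda^{3/4}$ and $\mu^Q\ge2^{|S|}$ for all independent sets $S$ of $H$. Choose $N\ge Q$ so large that
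$$\theta^{-1}+\sum_{j>N}2(\lambda^{3/4}/\theta)^j<1,\tag{B.2}$$
and so that every $n>N$ satisfies
$$n\theta^n\le0.1\lambda^n,\qquad\lambda^{3n/4}\ge2\sum_{d\le n/2+1}O_d.\tag{B.3}$$

**Matching the short orbits.** For $q\le N$ with $q\nmid Q$, in increasing order, we adjoin at most $O_q$ colours of period $q$, so as to have exactly $O_q$ orbits of length $q$. To see that this is possible, fix $n\nmid Q$. Colours of periods $q<n$ contribute to period $n$ only if $M<q\le n/2$. Their total contribution is at most
$$\sum_{M<q\le n/2}qO_q2^{n/q}\le n\lambda^{3n/4}\le0.05\lambda^n.$$
With Lemma B.1, this leaves at most $0.8\lambda^n<nO_n$ points of period $n$, as required. Periods dividing $Q$ are unaffected.

Call the resulting graph $\widetilde\Gamma$, and let $Y=I(\widetilde\Gamma)$. Then
$$O_n(Y)=O_n\quad(n\le N),\qquad P_n(Y)\le0.8\lambda^n\quad(n>N).\tag{B.4}$$
Every point of $Y$ is a subset of one of finitely many periodic independent sets. By the choice of $\mu$, the number of words of length $n$ in $Y$ is at most $C\mu^n$ for some $C\geq1$.

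**Truncating.** The shifts $Y_L=I(\widetilde\Gamma^{(L)})$ decrease to $Y$, and $Y_L$ has the same words as $Y$ up to length $L$. For large $L$, it therefore has at most $C^{1+n/L}\mu^n\le C\mu_1^n$ words of each length $n$. This is below $0.8\lambda^n$ beyond a threshold independent of $L$. For the finitely many remaining $n$, we have $P_n(Y_L)=P_n(Y)$ once $L$ is large. So (B.4) holds for $Y_L$.

Let $W$ have the words of $Y_L$ of length $L$ as vertices and those of length $L+1$ as edges. It is strongly connected, and $X_W\cong Y_L$ is exact. The blank word is a vertex $v$ with a loop. Every other first return to $v$ ends with $L$ blanks, so there are at most $C\mu_1^{j-L}$ first returns of length $j>L$, and none of length $2\le j\leq L$.

**Adding spare cycles.** Attach $\lceil\lambda^{3j/4}\rceil$ cycles of each length $N<j\le2N+1$. Every $n>N$ is a sum of such lengths, so $r_n\ge\lambda^{3n/4}$. Conditions (b) and (c) of Definition 3.3 now hold.

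By (B.2), the first-return series at $v$ in $W^+$ is less than $1$ at $t=1/\theta$, provided $L$ is large. By induction, there are at most $\theta^n$ closed paths of length $n$ at $v$. Hence $h(X_{W^+})\le\log\theta<h(X)$. Points of period $n$ outside $X_W$ occur only for $n>N$ and pass through $v$, so there are at most $n\theta^n$ of them. By (B.3) and (B.4),
$$P_n(X_{W^+})\le0.9\lambda^n\le nO_n\qquad(n>N).$$
Now (T2) gives (a). ∎

## Appendix C. From a Seed to the Whole System (proofs).

In this appendix, directed edges have positive integer *lengths*. The shift $X_K$ is the edge shift of the graph obtained by subdividing them into unit edges. Paths are *parallel* if they have the same endpoints and length.

### C.1. Additions Preserving Exactness.

**Lemma C.1.** *If $X_K$ is exact, it remains exact after adding either of the following:*

- *(i) an* ear*: a path with new edges and new interior vertices, parallel to a path of $K$;*
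- *(ii) a* lasso *at a vertex $z$ carrying a unit loop: a new vertex $s$ with edges $z\to s$, $s\to s$ and $s\to z$, all of the same length $d$.*

*Proof.* Let $Y$ be exact and $U\subseteq Y$ clopen. Consider the pairs $(y,S)$, where $S\subseteq\{i:\sigma^iy\in U\}$ is a set of *marks* avoiding a prescribed set of pairwise distances. These pairs form an exact system. Indeed, present $Y$ by two-literal clauses and partition $U$ into cylinders. For each cylinder, introduce a track whose variable implies each literal of that cylinder. The forbidden distances are exclusions between the new variables.

For an ear of length $d$, replace each traversal by the parallel path, and mark its starting time. This identifies the enlarged shift with a marked system. Marks are allowed where the parallel path begins, and distances below $d$ are forbidden.

For a lasso, replace its three edges by runs of the unit loop, and mark the visits to $s$. A mark at $i$ requires the unit loop throughout $[i-d,i+d]$. Any two marks must be at distance $d$ or at least $2d$. Conversely, such a marked point has a unique decoding: consecutive marks at distance $d$ use the loop at $s$, and all others are separated by a return to $z$. ∎

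### C.2. Moves Preserving the Conjugacy Class.

We write $[\pi]$ for a new edge standing for a path $\pi$, with the same length.

**Pushing** an edge $e:u\to w$, where $u\ne w$, deletes $e$ and adds $[ef]$ for each edge $f$ leaving $w$. Pushing backward is symmetric.

**Detaching** a loop $\gamma$ at $u$, with parameter $J\ge1$, deletes $\gamma$ and adds:

- a vertex $s$, called a *satellite*, with a loop $[\gamma]$ and an edge $[\gamma^J]:s\to u$;
- for each edge $x\ne\gamma$ entering $u$, edges $[x\gamma^i]$ into $u$ for $1\le i<2J$, and an edge $[x\gamma^J]$ into $s$, all starting at the source of $x$.

Expanding the brackets is a conjugacy. After a push, its inverse groups each $e$ with its successor. After a detachment, its inverse routes a maximal run of $\gamma$ through $s$ exactly when the run has at least $2J$ terms. The same parsing shows that expansion is injective on finite paths with given endpoints.

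Fix a vertex $z$, and record an edge of length $k$ as $t^k$. The graph is then described by the polynomial $\ell$ of loops at $z$, the row $F$ of other edges leaving $z$, the column $E$ of other edges entering $z$, and the matrix $B$ of remaining edges. Put
$$R=(I-B)^{-1},\qquad\varphi=\ell+FRE.$$
The series $\varphi$ counts first returns to $z$. Inequalities between series are coefficientwise, and *eventually* means in all sufficiently large degrees. We write $[\cdot]_{\ge T}$ and $[\cdot]_{<T}$ for truncations by degree.

**Lemma C.2** (rewiring). *Let $\ell^\circ,F^\circ,E^\circ$ have entries in $t\mathbb Z_{\ge0}[t]$. Suppose that $\ell^\circ+F^\circ RE^\circ\le\varphi$, and that eventually $F^\circ R\le FR$ and $RE^\circ\le RE$. Then for every large $T$ there is a graph with conjugate shift and blocks $\ell',F',E',B$, where $\ell'\ge\ell^\circ$, and where $F'-F^\circ$ and $E'-E^\circ$ are nonnegative with no terms of degree below $T$.*

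*Proof.* Take $T$ large, and then $T'\ge T$ large. Let $V=(F-F^\circ)R$, and set
$$F'=F^\circ+[V]_{\ge T}(I-B),\qquad E'=E^\circ+(I-B)[R(E-E^\circ)]_{\ge T'},\qquad\ell'=\varphi-F'RE'.$$

*Positivity.* We have $F'-F^\circ=F-F^\circ-[V]_{<T}(I-B)$, a polynomial with no terms below degree $T$. It therefore equals $\big[[V]_{<T}B\big]_{\ge T}$. This involves only coefficients of $V$ of degree at least $T-\deg B$, so it is nonnegative. The same argument applies to $E'-E^\circ$.

The series $F'R$ agrees with $F^\circ R$ below degree $T$ and with $FR$ from there on. The corresponding statement holds for $RE'$ and $T'$. In particular,
$$\ell'=\ell+(FR-F'R)E+F'(RE-RE')$$
is a polynomial. Compare coefficients in degree $n$:

- If $n<T$, then $F'RE'=F^\circ RE^\circ\le\varphi-\ell^\circ$ in that degree.
- If $T\le n<T'$, then $F'RE'=F'RE^\circ\le FRE^\circ\le FRE$. Since $E^\circ$ and $F$ are fixed polynomials, only large degrees of $F'R$ and $RE^\circ$ enter.
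- If $n\ge T'$, then $F'RE'\le F'RE\le FRE$, since $T'$ is large compared with $\deg F'$.

As $T>\deg\ell^\circ$, we obtain $\ell'\ge\ell^\circ$.

*Conjugacy.* Pushing an edge $z\to u$ of length $k$ subtracts $t^k$ from the $u$-entry of $FR$, and preserves $E$, $B$ and $\varphi$. Push such edges until none is shorter than a given $T''$. This replaces $FR$ by $[FR]_{\ge T''}$. For $T''\geq T'$, the result is the same for both graphs. Backward pushes likewise make their columns $E$ agree. Since $B$ and $\varphi$ agree, so do the resulting loop polynomials. ∎

### C.3. Proof of Proposition 3.5.

We recode $X$ so that all edges outside the seed are long, except for finitely many isolated loops. Lemma C.2 turns these loops into lassos, at the expense of the spare cycles. The long edges are then ears.

**Step 1: preparing the graph.** By (T3), we have $X\cong X_K$ for a graph $K\supseteq W^+$ with unit edges. Since $X$ is mixing, we may take $K$ strongly connected. Detach the loop $\gamma_0$ of $W$ at $v$ with parameter $1$, call the new vertex $z$, and push the edge $z\to v$. Call the result $K_1$, and call its vertices *old*. The same moves turn $W$ into a strongly connected subgraph $W_1\subseteq K_1$. Its shift is exact, and it contains a unit loop at $z$.

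The graph $K_1-z$ contains every edge of $K$ except $\gamma_0$. It also has edges $x$ and $[x\gamma_0]$ with the same endpoints and lengths $1$ and $2$. Its shift is therefore mixing, with entropy $\log\nu>0$. By Perron–Frobenius, there is a constant $C$ such that $K_1$ has at most $C\nu^n$ paths of each length $n\ge0$ with no interior visit to $z$.

Let $\psi=\sum\psi_nt^n$ count the first returns to $z$ whose first and last edges both lie outside $W_1$. The first and last edges of a spare cycle give such edges leaving and entering $z$. Also, every nonempty concatenation of spare cycles, preceded and followed by $\gamma_0$, gives such a return. Hence, for some $c>0$ and $n_0$,
$$\psi_n\ge c\nu^n\quad(n\ge n_0),\qquad\psi_n\ge r_{n-2}\quad(n>2).\tag{C.1}$$
Choose $m\ge n_0$ so that $2C\nu^{-m}\le c/4$, and so that every vertex of $W_1$ has paths in $W_1$ of length at most $m$ to and from $z$.

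**Step 2: removing short edges.** Fix $J\ge4m$, to be specified in Step 3. From now on, "satellite" refers to the vertices created in this step. Call an edge *free* if it lies outside $W_1$, is not incident with $z$, and is not the loop created with a satellite.

While a free edge of length below $2m$ exists, take a shortest one. If it is a loop, detach it with parameter $J$. Otherwise push it. Every new free edge is longer than the removed one, so the process terminates, in a graph $K_2\supseteq W_1$.

Write $\gamma_s$ for the loop of a satellite $s$, and $d_s$ for its length. Inductively, any other edge leaving $s$ expands to a path beginning with the expansion of $\gamma_s^J$, and any other edge entering $s$ expands to a path ending with it. Such edges have length at least $J$. In particular, every selected edge has old endpoints.

The loops $\gamma_s$ give distinct periodic orbits outside $X_{W_1}$. By (b) of Definition 3.3,
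$$N<d_s<2m,\qquad\#\{s:d_s=d\}\le O_d(X).\tag{C.2}$$
So the number of vertices of $K_2$ has a bound $V_0$ independent of $J$.

Let $\ell,F,E,B$ be the blocks of $K_2$ at $z$, and let $\ell_W,F_W,E_W$ record the edges of $W_1$ there. Our moves restrict to the same moves on the complement of $z$. Thus the shift of $B$ is still mixing of entropy $\log\nu$. Expansion is a bijection on first returns to $z$ and fixes the edges of $W_1$. Consequently,
$$\ell_W+F_WRE\le\varphi-\psi,\qquad\ell_W+FRE_W\le\varphi-\psi.\tag{C.3}$$

**Step 3: counting the desired connections.** We want new edges $z\to u$ and $u\to z$ of length $m$ for each old vertex $u\notin W_1$. We also want edges $z\to s$ and $s\to z$ of length $d_s$ for each satellite. Record these in $F_*$ and $E_*$, and write
$$F_*RE+FRE_*+F_*RE_*=\Lambda+\Delta,\qquad\Lambda=\sum_s\frac{t^{2d_s}}{1-t^{d_s}}.$$
Each term on the left comes from a path $\pi$ of $K_2$ with no interior visit to $z$, extended by a new edge at each end other than $z$. The series $\Lambda$ counts the terms in which $\pi$ is a power of some $\gamma_s$, possibly trivial. The series $\Delta$ counts the rest.

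The coefficient $\Lambda_n$ is the number of satellites for which $d_s$ is a proper divisor of $n$. By (C.2), it vanishes for $n<2N+2$. For other $n$, condition (c) and (C.1) give
$$\Lambda_n\le\sum_{d\le n/2}O_d(X)\le\tfrac12r_{n-2}\le\tfrac12\psi_n.$$

To bound $\Delta_n$, expand $\pi$ into $K_1$. If both its ends are old, it has length $n-m$ or $n-2m$, giving at most $2C\nu^{n-m}$ terms. If an end is a satellite, its expansion has a prescribed prefix or suffix of length at least $J$. This gives at most $C\nu^{n-J}$ terms for each pair of ends. Hence $\Delta_n=0$ for $n<m$, and
$$\Delta_n\le C\left(2\nu^{-m}+V_0^2\nu^{-J}\right)\nu^n.$$
Choose $J$ with $CV_0^2\nu^{-J}\le c/4$. Then $\Delta\le\psi/2$ by (C.1).

**Step 4: rewiring.** Put $\ell^\circ=\ell_W$, $F^\circ=F_W+F_*$ and $E^\circ=E_W+E_*$. All terms of $\Lambda$ come from $F_*RE_*$, so Step 3 and (C.3) give
$$\ell^\circ+F^\circ RE^\circ\le\varphi,\qquad F^\circ RE\le\varphi-\psi/2,\qquad FRE^\circ\le\varphi-\psi/2.\tag{C.4}$$

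The subdivision of $B$ has exactly one strongly connected component containing a cycle, and that component is primitive. Every sufficiently long path meets it. By Perron–Frobenius, there are a nonnegative column $\alpha$ and a nonnegative row $\beta$ such that the $n$th coefficient of $R_{uw}$ is $(\alpha_u\beta_w+o(1))\nu^n$. Moreover, $R_{uw}$ is a polynomial whenever $\alpha_u\beta_w=0$.

Since $\psi_n\ge c\nu^n$ eventually, the last two inequalities in (C.4) imply
$$F^\circ(1/\nu)\,\alpha<F(1/\nu)\,\alpha,\qquad\beta\,E^\circ(1/\nu)<\beta\,E(1/\nu).$$
Thus $F^\circ R\le FR$ and $RE^\circ\le RE$ eventually. Lemma C.2, with $T\ge2m$, gives a graph $K_3$ with $X_{K_3}\cong X$.

**Step 5: conclusion.** The graph $K_3$ contains $W_1$, an ear $z\to u\to z$ for each old $u\notin W_1$, and a lasso for each satellite. Each of these ears is parallel to a run of the unit loop at $z$. Together they form a spanning subgraph $W_2$, whose shift is exact by Lemma C.1.

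In $W_2$, each old vertex has paths of length at most $m$ to and from $z$, and each satellite has such paths of length below $2m$. Every remaining edge of $K_3$ is one of the following:

- a loop at $z$;
- an edge to or from $z$, of length at least $2m$;
- an edge between old vertices, of length at least $2m$;
- an edge incident with a satellite, of length at least $4m$.

In each case there is a parallel path in $W_2$: go to $z$, wait on its unit loop, and continue to the target. Adding these edges one at a time, Lemma C.1 shows that $X_{K_3}$, and hence $X$, is exact. ∎
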